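\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\id}{\mathrm{id}}

\title{\LARGE \bf Approximation Limits for Reweighted Regularizers in\\ Data-enabled Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-enabled policy optimization (DeePO) solves the regularized linear quadratic regulator (LQR) problem globally when the policy in the regularizer is weighted by the square root of the state covariance $\Sigma$. In this paper, we determine how much of this guarantee survives under other weightings. Let $\kappa$ be the optimal cost divided by the least eigenvalue of the state penalty. For the weighting $\Sigma^p$ with $p\geq0$, solving the square-root-weighted problem instead loses a factor of at most $\kappa^{|2p-1|}$. We show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves this worst-case ratio by any positive power of $\log\kappa$. This holds for the robustness-promoting regularizer with noiseless data, and for the certainty-equivalence regularizer with noisy data. It extends to nondecreasing weights that satisfy a polynomial growth condition and have a monotone ratio to the standard weight. The hard plants have a single input for $p<1/2$. For $p>1/2$, they are nilpotent and have many inputs. Finally, we show that the convex lifting for $p=1$ has an unbounded relaxation gap.
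\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is the standard test problem for \textit{direct} data-driven control, in which a feedback gain is computed from measurements without first identifying a model. In the formulation of \cite{depersis2020}, the decision variable is a matrix $G$ that combines recorded samples into a closed-loop system. This formulation is fragile under noise \cite{zeng2024}, and it is therefore used with a penalty on $G$ that promotes either robustness \cite{depersis2021} or certainty-equivalence \cite{dorfler2023}.

Zhao, D\"orfler and You \cite{zhao2023} proposed to solve it by projected gradient descent, a method called data-enabled policy optimization (DeePO). Following model-based analyses \cite{fazel2018,sun2021}, they obtained global convergence from a convex parameterization. Later works have provided adaptive versions \cite{zhao2024} and linear rates \cite{kang2024}. To keep the convex parameterization under regularization, \cite{zhao2023} penalizes $G\Sigma^{1/2}$, where $\Sigma$ is the closed-loop state covariance. Other choices are just as natural. The original certainty-equivalence program penalizes $G$ itself \cite[(15)]{dorfler2023}, as does weight decay, while its convex version penalizes the variable that stands for $G\Sigma$ \cite[Section III-C]{dorfler2023}.

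Penalties on the gain are known to create multiple stationary points \cite{park2020}, and stabilization under entrywise gain bounds is NP-hard \cite{blondel1997}. Recently, unconstrained static output feedback stabilization was also shown to be NP-hard \cite{lofberg2026,ahmadi2026,barkai2026,liu2026}. These results do not say how well a penalized state-feedback problem can be approximated. Such a problem is always feasible for a stabilizable plant, and one can always fall back on the weighting of \cite{zhao2023}. This raises the following question: can an efficient algorithm that knows the intended weighting do better than one that ignores it?

In this paper, we show that in the worst case it essentially cannot. For the weighting $\Sigma^p$ with $p\geq0$, the fallback has approximation ratio $\kappa^{|2p-1|}$, where $\kappa$ is the normalized optimal cost. This bound is elementary. Our main result is that dividing it by $(\log\kappa)^\epsilon$ is NP-hard for every $\epsilon>0$. Moreover, the exponent $|2p-1|$ cannot be lowered even in time polynomial in $\kappa$, unless $\mathrm{P}=\mathrm{NP}$. Both statements hold for the two regularizers of \cite{zhao2023}, with noisy data in the certainty-equivalence case, and they extend to all weights in Definition \ref{def:weight}. We are not aware of a published approximation threshold for these problems.

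The two sides of $p=1/2$ need different constructions. For $p<1/2$, states with a large variance are cheap to feed back, and the regularizer imitates output feedback. Here we place cubic polynomials at separated frequencies, which is the scheme of L\"ofberg \cite{lofberg2026}. We prove a quantitative version that tolerates a small gain on the unmeasured states. For $p>1/2$, the regularizer instead asks the input to be \textit{uncorrelated} with the large states. This is a linear condition on second moments, and the difficulty comes from a rank constraint hidden in the Lyapunov equation. We expose it with a delay line whose autocorrelations must cancel, as in Golay's complementary sequences \cite{golay1961}.

Section \ref{sec:prob} formulates the reweighted problem. Section \ref{sec:plants} constructs the hard plants, and Section \ref{sec:main} proves the upper and lower bounds. Section \ref{sec:cons} applies them to existing formulations, and Section \ref{sec:conc} concludes.

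\textbf{Notation.} The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\underline{\sigma}(\cdot)$, $\rho(\cdot)$ and $\dagger$ stand for the $2$-norm, Frobenius norm, least singular value, spectral radius and pseudoinverse. We write $e_k$ for coordinate vectors, $S$ for the nilpotent shift $Se_k=e_{k+1}$, and $\ii=\sqrt{-1}$. Scalar functions act on symmetric matrices through their eigenvalues.

\section{Problem Formulation}\label{sec:prob}

This section recalls the regularized data-driven LQR problem and specifies the weights that we allow.

\subsection{The regularized data-driven LQR problem}

Consider a plant $x^+=Ax+Bu$ with $n$ states and $m$ inputs. The columns of $U_-$, $X_-$ and $X_+$ record $T$ inputs, states and successor states. As in \cite{zhao2023}, they may come from independent experiments, and $D_-=[U_-^\top~X_-^\top]^\top$ has full row rank. The data are \textit{noiseless} if $X_+=AX_-+BU_-$. The set of policies is
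$$
\mathcal{S}_G=\{G\in\mathbb{R}^{T\times n}\mid X_-G=I_n,~\rho(X_+G)<1\},
$$
which we assume to be nonempty. Given $Q,R\succ0$, the covariance and cost of a policy are defined by
\begin{align*}
\Sigma_G&=I_n+X_+G\Sigma_GG^\top X_+^\top,\\
J(G)&=\Tr\{(Q+G^\top U_-^\top RU_-G)\Sigma_G\}.
\end{align*}
For $\lambda>0$ and a scalar weight $\phi$, we study
\begin{equation}\label{prob:reg}
\min_{G\in\mathcal{S}_G}~J_\phi(G):=J(G)+\lambda\|\Pi G\phi(\Sigma_G)^{1/2}\|_F^2.
\end{equation}
The \textit{robustness-promoting} regularizer has $\Pi=I_T$. The \textit{certainty-equivalence} regularizer has $\Pi=\Pi_{D_-}:=I_T-D_-^\dagger D_-$, and it affects the optimal cost only for noisy data. The weighting $\Sigma^p$ corresponds to $\phi(s)=s^{2p}$.

We write $J_{\id}$ for the cost with $\phi(s)=s$. This is an ordinary LQR cost with modified penalties. It is the cost minimized by the convex programs and the DeePO updates in \cite[Section IV]{zhao2023}.

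\subsection{Weights and their distortion}

\begin{definition}[\textbf{Admissible weight}]\label{def:weight}
A continuous nondecreasing function $\phi:[1,\infty)\to[1,\infty)$ with $\phi(1)=1$ is admissible if $\phi(s)/s$ is monotone and, for some integer $b\geq1$,
$$
\phi(ts)\leq t^b\phi(s),\quad\forall s,t\geq1.
$$
It is \textit{light} if $\phi(s)/s$ is nonincreasing, and \textit{heavy} otherwise. Its \textit{distortion} is $\Delta(s):=\max\{s/\phi(s),\phi(s)/s\}$.
\end{definition}

The distortion is nondecreasing, and it satisfies $\Delta(1)=1$ and $\Delta(ts)\leq t^b\Delta(s)$. For example, $\phi(s)=s^{2p}$ with real $p\geq0$ has $\Delta(s)=s^{|2p-1|}$, and $\phi(s)=s(1+\log s)^{\pm1}$ has $\Delta(s)=1+\log s$.

Throughout, $\phi$ is a fixed admissible weight. The sublevel sets of $J_\phi$ are compact, so (\ref{prob:reg}) attains its minimum $J_\phi^*$. Since $\|\Sigma_G\|\leq J(G)/\underline{\sigma}(Q)$, the number
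$$
\kappa:=J_\phi^*/\underline{\sigma}(Q)\geq1
$$
bounds the covariance of every optimal policy. An instance consists of rational $(U_-,X_-,X_+,Q,R,\lambda)$ written in binary. We ask how small an efficient algorithm can make $J_\phi(G)/J_\phi^*$ as a function of $\kappa$.

\section{Hard plants for reweighted regularizers}\label{sec:plants}

In this section, we first isolate a gap property of the regularizer. We then establish it for light and for heavy weights.

\subsection{The gap property}

A \textit{formula} is a collection of three-element subsets of $\{1,\dots,N\}$, called clauses. A \textit{solution} is a vector $\sigma\in\{\pm1\}^N$ with $|\sigma_i+\sigma_j+\sigma_k|=1$ for every clause $\{i,j,k\}$. Deciding whether a solution exists is the two-coloring problem for $3$-uniform hypergraphs, which is NP-complete \cite{lovasz1973}.

From now on, $\cO(\cdot)$ hides a factor that is \textit{polynomial in $N$}. The polynomial depends only on $b$. In particular, it does not depend on the gain or on the parameters $L$ and $\delta$ below.

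For a gain $K$ that stabilizes $(A,B)$, let $\Sigma_K=I+(A+BK)\Sigma_K(A+BK)^\top$ and
$$
r(K):=\Tr\{K\phi(\Sigma_K)K^\top\}.
$$
For an integer $L\geq1$, put $\Delta_L=\Delta(L^2)$. Put $r_L=\phi(L^2)$ if $\phi$ is light, and $r_L=1$ if $\phi$ is heavy. In both cases, $1\leq r_L\leq L^2$.

\begin{definition}[\textbf{Gap property}]\label{def:gap}
The weight $\phi$ has the gap property if there is an integer polynomial $P=P(N)\geq2$ as follows. From a formula and an integer $L\geq P$, one can compute, in time polynomial in $N$ and $\log L$, a controllable rational pair $(A,B)$ with $m,n\leq P$ and $\|A\|,\|B\|\leq PL^{b+2}$, such that:

(G1) If the formula has a solution, then some stabilizing $K$ satisfies
$$
\|K\|\leq P,\quad\|\Sigma_K\|\leq PL^2,\quad r(K)\leq Pr_L.
$$

(G2) If a stabilizing $K$ satisfies
$$
\|\Sigma_K\|\leq L^2\Delta_L,\quad r(K)\leq r_L\Delta_L/P,
$$
then the formula has a solution. If $K$ is rational, a solution can be computed from it in polynomial time.
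\end{definition}

\subsection{Light weights}

We start from an affine family of gains whose stability encodes the formula. It is essential that $\theta$ in part (ii) may be arbitrarily large, and that $E$ may point in any direction.

\begin{lemma}\label{lem:bank}
There is an absolute constant $\eta\in(0,1)$ with the following property. From a formula, one can compute in polynomial time a controllable single-input pair $(A_0,B_0)$, a row $F_0$ and a matrix $V$ with $VV^\top\succeq I_N$. They are rational, have dimensions and norms $\cO(1)$, and satisfy:

(i) For every solution $\sigma$,
$$
\textstyle\sum_{t\geq0}\|(A_0+B_0(F_0+\sigma^\top V))^t\|^2=\cO(1).
$$

(ii) If $\theta\in\mathbb{R}^N$, $\|E\|\leq\eta$, and $F_0+\theta^\top V+E$ stabilizes $(A_0,B_0)$, then $\operatorname{sign}(\theta)$ is a solution.
\end{lemma}

We defer the proof to the Appendix. Stretching the row space of $V$ now makes the directions of the family cheap.

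\begin{lemma}[\textbf{Gap for light weights}]\label{lem:light}
Every light weight has the gap property, with $m=1$. Moreover, the conclusion of (G2) holds for every stabilizing $K$ with $\|K\|\leq\eta L$.
\end{lemma}
\begin{proof}
Let $W=I+LV^\top V$, and define
$$
A=W(A_0+B_0F_0)W^{-1},\quad B=WB_0/L.
$$
This pair is controllable, and $\|W\|=\cO(L)$, $\|W^{-1}\|\leq1$. For every $K$, we have $A+BK=W(A_0+B_0F)W^{-1}$ with
\begin{equation}\label{equ:stretch}
F=F_0+KW/L=F_0+(KV^\top)V+K/L.
\end{equation}

Given a solution $\sigma$, take $K=L\sigma^\top VW^{-1}$, so that $F=F_0+\sigma^\top V$. A singular value $v\geq1$ of $V$ gives the singular value $Lv/(1+Lv^2)\leq1$ of $LVW^{-1}$. Hence $\|K\|^2\leq N$. Lemma \ref{lem:bank}(i) yields $\|\Sigma_K\|=\cO(L^2)$, and thus $r(K)\leq N\phi(\|\Sigma_K\|)=\cO(r_L)$. This proves (G1).

If $K$ is stabilizing and $\|K\|\leq\eta L$, then $\operatorname{sign}(VK^\top)$ is a solution by (\ref{equ:stretch}) and Lemma \ref{lem:bank}(ii). Since $\|K\|^2\leq r(K)$ and $r_L\Delta_L=L^2$, (G2) follows for $P\geq\eta^{-2}$.
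\end{proof}

\subsection{Heavy weights}

We regard $\Sigma_K$ as the covariance of the stationary process $x^+=(A+BK)x+w$, where $w$ is standard white noise. A \textit{signal} is a linear function $y$ of $x$, and we write $|y|=(\E\|y\|^2)^{1/2}$. The plant feeds a list of signals into a delay line at chosen positions.

\textit{Signals.} Let $\ell_1,\dots,\ell_M$ be the linear forms on $\mathbb{R}^N$ given by the $N$ coordinates and the clause sums. List each of them twice by setting $\ell_{M+j}=\ell_j$, and call $j$ and $M+j$ twins. The plant has an input $v\in\mathbb{R}^N$, and a state block $z\in\mathbb{R}^d$ with entries $z_0$ and $z_{ij}$, $1\leq i<j\leq2M$. Put $f_i=\ell_i(v)$. If $i,j$ are twins, put $g_{ij}=-z_{ij}$. Otherwise, $g_{ij}$ is an additional input. Collect these signals in
$$
y=(y_0,\dots,y_\tau)=\big(z_0,(f_i),(z_{ij}),(g_{ij})\big),\quad\tau=4M^2.
$$

\textit{Positions.} Choose positive integers $p_1<\dots<p_{2M}$ and $q_{ij}$ that satisfy no nontrivial integer linear relation whose coefficients have $1$-norm at most $12$. As for Sidon sets, a greedy choice gives integers of size $\cO(1)$, because $k$ chosen integers exclude at most $12(2k+1)^{11}$ values. Give each signal $y_a$ a position $\pi_a$ by
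$$
z_0\mapsto0,\quad f_i\mapsto p_i,\quad z_{ij}\mapsto q_{ij},\quad g_{ij}\mapsto q_{ij}+p_j-p_i.
$$
The positions are distinct, and two differences of positions are equal only if they are equal as formal expressions. Comparing coefficients gives the following facts.

(D1) The distance between $z_0$ and any other signal occurs for no other pair.

(D2) For $k\neq i$, the distance between $z_{ij}$ and $f_k$ occurs for no other pair.

(D3) The distance $p_j-p_i$ occurs exactly for the pairs $(f_i,f_j)$ and $(z_{ij},g_{ij})$.

\textit{Taps.} Let $D=3\max_a\pi_a+2$ and index $\mathbb{R}^D$ from zero. Let $H$ have column $0$ equal to $\tau e_0-e_1$, and column $a\geq1$ equal to $e_{3\pi_a}+e_{3\pi_a+1}$. For a symmetric matrix $\Gamma$, define
$$
\mathcal{X}(\Gamma)=\sum_{t=0}^{D-1}S^tH\Gamma H^\top(S^\top)^t,\quad c_k(\Gamma)=\mathcal{X}(\Gamma)_{D-1,D-1-k}.
$$
Then $c_k(\Gamma)$ is the sum of the $k$th subdiagonal of $H\Gamma H^\top$. Among the lags $k\geq1$, the diagonal of $\Gamma$ contributes only to
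\begin{equation}\label{equ:lag1}
c_1(\Gamma)=\Tr\{\Gamma\}-(\tau+1)\Gamma_{00}.
\end{equation}
An entry $\Gamma_{aa'}$ with $\pi_a-\pi_{a'}=l>0$ contributes to the lags $(3l-1,3l,3l+1)$. Its coefficients are $(1,2,1)$ if $a'\neq0$, and $(-1,\tau-1,\tau)$ if $a'=0$.

\textit{Dynamics.} The state is $x=(z,L\xi,\zeta,\chi)$, with $\xi\in\mathbb{R}^D$ and scalars $\zeta,\chi$. The input $u$ consists of $v$, the free $g_{ij}$, a scalar $v_0$ and a vector $v'\in\mathbb{R}^d$. With $\Lambda=L^{b+2}$, the plant is
\begin{equation}\label{equ:plant}
\begin{aligned}
z^+&=v'/\Lambda,&\xi^+&=S\xi+Hy,\\
\zeta^+&=\xi_{D-1},&\chi^+&=\Lambda(v_0-\zeta).
\end{aligned}
\end{equation}
The matrix $A$ is strictly triangular. The columns of $[A~B]$ that belong to $v'$, $v_0$, $\xi$ and $z_0$ span the state space. Hence $(A,B)$ is controllable by the Hautus test.

The state $\chi$ forces the input $v_0$ to copy the output $\zeta$ of the line. A heavy regularizer then forces $\zeta$ to be nearly uncorrelated with the line, so that the autocorrelations $c_k$ nearly vanish.

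\begin{lemma}[\textbf{Gap for heavy weights}]\label{lem:heavy}
Every heavy weight has the gap property, with the plant (\ref{equ:plant}).
\end{lemma}
\begin{proof}
Write $\Gamma=\E[yy^\top]$ and $X=\E[\xi\xi^\top]$. For any stabilizing gain, stationarity gives
\begin{equation}\label{equ:out}
\E[\zeta\xi^\top]=\E[\xi_{D-1}(S\xi+Hy)^\top].
\end{equation}

We first prove (G1). Given a solution $\sigma$, use the feedback
$$
v=\sigma\chi,\quad g_{ij}=-\ell_i(\sigma)\ell_j(\sigma)z_{ij},\quad v_0=\zeta,\quad v'=0.
$$
Since $\ell_i(\sigma)=\pm1$, the expression for $g_{ij}$ is also valid for twins. The closed loop is nilpotent, and $z,\chi$ consist of fresh noise. Hence $z$, $\chi$ and $y$ are uncorrelated with $\xi$, and $X=\mathcal{X}(\Gamma)+L^{-2}\diag(1,\dots,D)$.

The matrix $\Gamma$ has unit diagonal. Its only other nonzero entries belong to the pairs in (D3), where they cancel. Thus $c_k(\Gamma)=0$ for all $k\geq1$, and (\ref{equ:out}) gives $\E[\zeta\xi^\top]=0$. Therefore $\Sigma_K$ is block diagonal, with a block of norm $\cO(L^2)$ for $L\xi$ and a block of norm $\cO(1)$ for $(z,\zeta,\chi)$. The gain has norm $\cO(1)$ and reads only the latter block, so $r(K)=\cO(1)$.

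Next, we prove (G2). Let $\delta\leq1/2$ be a sufficiently small inverse polynomial in $N$, and take $P\geq\delta^{-2b-2}$. Suppose that $K$ satisfies the two bounds in (G2).

\textit{Step 1: Splitting the spectrum.} Put $s_0=\delta^2L^2\geq2$. Project $x$ onto the eigenspaces of $\Sigma_K$ with eigenvalues at most $s_0$ and above $s_0$, respectively. This splits every signal as $y=y^\lo+y^\hi$, and low parts are uncorrelated with high parts. If $(s_i,\upsilon_i)$ are orthonormal eigenpairs of $\Sigma_K$, then
$$
r(K)=\textstyle\sum_i\Delta(s_i)\,s_i\|K\upsilon_i\|^2.
$$
Since $\Delta_L\leq\delta^{-2b}\Delta(s_0)$, it follows that
$$
|u^\hi|^2\leq r(K)/\Delta(s_0)\leq\delta^2,\quad|u|^2\leq r(K)\leq L^{2b}.
$$
The second bound shows that $\E[zz^\top]-I=\E[v'v'^\top]/\Lambda^2$ has trace at most $\delta^2$. All eigenvalues satisfy $s_i\geq1$, and those above $s_0$ satisfy $s_i\leq2(s_i-1)$. Hence $|z^\hi|^2\leq2\delta^2$. Moreover, $\Lambda^2|v_0-\zeta|^2\leq\|\Sigma_K\|\leq L^{2b+2}$, so $|v_0-\zeta|\leq1/L\leq\delta$. Finally, $|\xi^\lo|^2\leq Ds_0/L^2=D\delta^2$. In summary,
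\begin{equation}\label{equ:split}
|y^\hi|+|\zeta^\hi|+|\xi^\lo|=\cO(\delta),\quad\E[zz^\top]=I+\cO(\delta).
\end{equation}

\textit{Step 2: The autocorrelations are small.} Let $\beta=|y|\geq|z_0|\geq1$. The line is a finite sum of past values of $y$ and of the noise, so $|\xi|+|\zeta|=\cO(\beta)$. By (\ref{equ:split}),
$$
\|\E[y\xi^\top]\|\leq|y|\,|\xi^\lo|+|y^\hi|\,|\xi|=\cO(\delta\beta),
$$
and likewise $\|\E[\zeta\xi^\top]\|=\cO(\delta\beta)$. The first bound gives $X=SXS^\top+H\Gamma H^\top+\cO(\delta\beta)$, and hence
\begin{equation}\label{equ:X}
X=\mathcal{X}(\Gamma)+\cO(\delta\beta).
\end{equation}
Together with (\ref{equ:out}), these bounds yield $c_k(\Gamma)=\cO(\delta\beta)$ for all $k\geq1$. By (\ref{equ:lag1}), $\beta^2=(\tau+1)\Gamma_{00}+\cO(\delta\beta)$, which implies $\beta=\cO(1)$. All the errors above are therefore $\cO(\delta)$.

We now read off the lags divisible by three. Fact (D1) gives $\Gamma_{0a}=\cO(\delta)$ for $a\geq1$. Each coordinate of $v$ appears twice among the $f_k$, so (D2) applies to at least one of its copies. Applying also (D3) to twins, we obtain
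\begin{equation}\label{equ:gram}
\E[zv^\top]=\cO(\delta),\quad|\ell_j(v)|^2=1+\cO(\delta),~\forall j.
\end{equation}

\textit{Step 3: There are few small eigenvalues.} By the Schur complement,
$$
\Gamma\succeq\Gamma e_0e_0^\top\Gamma/\Gamma_{00}=e_0e_0^\top+\cO(\delta).
$$
The map $\mathcal{X}$ preserves the semidefinite order, and
$$
\mathcal{X}(e_0e_0^\top)=(\tau I-S)(\tau I-S)^\top\succeq(\tau-1)^2I.
$$
For small $\delta$, (\ref{equ:X}) thus gives $X\succeq I$. Hence $\Sigma_K$ has a $D\times D$ principal block $L^2X\succ s_0I$. By interlacing, at most $n-D=d+2$ of its eigenvalues are at most $s_0$. The low parts of all scalar signals therefore span a space of dimension at most $d+2$.

\textit{Step 4: Recovering a solution.} Fix a clause $\{i,j,k\}$, and let $\Gamma'$ be the covariance of $(v_i,v_j,v_k)$. By Step 3 and (\ref{equ:split}), the covariance of the $d+3$ signals $(z,v_i,v_j,v_k)$ has an eigenvalue of size $\cO(\delta)$. By (\ref{equ:split}) and (\ref{equ:gram}), this covariance equals $\diag(I,\Gamma')+\cO(\delta)$. Hence $\det\Gamma'=\cO(\delta)$.

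A symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $\gamma_1,\gamma_2,\gamma_3$ has determinant
$$
2(1+\gamma_1)(1+\gamma_2)(1+\gamma_3)-(1+\gamma_1+\gamma_2+\gamma_3)^2.
$$
By (\ref{equ:gram}), the diagonal entries of $\Gamma'$ are $1+\cO(\delta)$, and its off-diagonal entries satisfy $1+\gamma_1+\gamma_2+\gamma_3=\cO(\delta)$. Thus one factor $1+\gamma_l$ is $\cO(\delta^{1/3})$. For small $\delta$, every clause therefore contains two indices $i,j$ with
\begin{equation}\label{equ:edge}
|v_i+v_j|\leq1/N.
\end{equation}

Join all pairs that satisfy (\ref{equ:edge}) by an edge. An alternating sum along an odd cycle through $i$ would give $2|v_i|\leq1$, contradicting (\ref{equ:gram}). The graph is thus bipartite. Since every clause contains an edge, any proper two-coloring is a solution. For rational $K$, the graph is computed exactly by solving the Lyapunov equation.
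\end{proof}

\section{Optimality of the DeePO weighting}\label{sec:main}

This section first bounds the loss from ignoring the weight. It then uses the gap property to show that this loss is essentially unavoidable.

\subsection{An upper bound by changing the weight}

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
Let $\phi$ be admissible and consider either regularizer. If $G\in\mathcal{S}_G$ satisfies $J_{\id}(G)\leq tJ_{\id}^*$ for some $t\geq1$, then
$$
J_\phi(G)\leq t^b\Delta(\kappa)J_\phi^*.
$$
\end{theorem}
\begin{proof}
Suppose that $\phi$ is light, and let $G^*$ minimize $J_\phi$. Then $J_\phi\leq J_{\id}$ everywhere. Since $\|\Sigma_{G^*}\|\leq\kappa$, we also have $\Sigma_{G^*}\preceq\Delta(\kappa)\phi(\Sigma_{G^*})$. Hence $J_\phi(G)\leq tJ_{\id}(G^*)\leq t\Delta(\kappa)J_\phi^*$.

If $\phi$ is heavy, then $J_{\id}\leq J_\phi$. Thus $J_{\id}(G)\leq tJ_\phi^*$ and $\|\Sigma_G\|\leq t\kappa$. The claim follows from $J_\phi(G)\leq\Delta(t\kappa)J_{\id}(G)$ and $\Delta(t\kappa)\leq t^{b-1}\Delta(\kappa)$.
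\end{proof}

In particular, an optimal policy for the weighting of \cite{zhao2023}, with the same $\lambda$, has ratio at most $\Delta(\kappa)$ for every admissible weight at once.

\subsection{The lower bound}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Fix an admissible $\phi$, either regularizer, $C\geq0$ and $\epsilon\in(0,1]$. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic algorithm returns on every instance a rational $G\in\mathcal{S}_G$ with
\begin{equation}\label{equ:ratio}
J_\phi(G)\leq T^C\,\frac{\Delta(\kappa)}{h(\kappa)}\,J_\phi^*
\end{equation}
in either of the following settings:

(a) $h(\kappa)=(1+\log\kappa)^\epsilon$, and the running time is polynomial in the input length;

(b) $h(\kappa)=\kappa^\epsilon$, and the running time is polynomial in the input length, $\kappa$ and the norms of the data matrices.

This remains true for controllable plants with $Q=I_n$ and $R=I_m$, and with $m=1$ if $\phi$ is light. The data can be taken noiseless for $\Pi=I_T$, and with noise below any fixed positive level for $\Pi=\Pi_{D_-}$.
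\end{theorem}
\begin{proof}
Given a formula and $L\geq P$, take $(A,B)$ from Lemma \ref{lem:light} or \ref{lem:heavy}. Let $\bar\lambda\in[1,2L^2]$ be the power of two with $L^2\leq\bar\lambda r_L<2L^2$. Put $\mu=L^{-(b+1)^2}$. Since $\phi(L^2\Delta_L)\leq L^{2b(b+1)}$, we have
\begin{equation}\label{equ:mu}
\bar\lambda\mu^2\phi(L^2\Delta_L)\leq1.
\end{equation}

For $\Pi=I_T$, use the noiseless data $D_-=\diag(I_m,I_n/\mu)$ and $X_+=[B~A]D_-$, with $\lambda=\bar\lambda$. The policies are $G=[K^\top~\mu I_n]^\top$ with $K$ stabilizing, and
$$
J_\phi(G)=\Tr\{(I+K^\top K)\Sigma_K\}+\bar\lambda r(K)+\bar\lambda\mu^2\Tr\{\phi(\Sigma_K)\}.
$$

For $\Pi=\Pi_{D_-}$, use
$$
D_-=[I_{m+n}~~0],\quad X_+=[\mu B~~A~~\nu B],\quad\lambda=\nu^2\bar\lambda.
$$
These are data of the plant $(A,\mu B)$ with the disturbance $\nu B$ in the last $m$ experiments. We choose $\nu\in(0,1]$ of polynomial length to meet the prescribed noise level. The policies are $G=[K_1^\top~I_n~K_2^\top/\nu]^\top$ such that $K:=\mu K_1+K_2$ stabilizes $(A,B)$, and
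$$
J_\phi(G)=\Tr\{(I+K_1^\top K_1)\Sigma_K\}+\bar\lambda\Tr\{K_2\phi(\Sigma_K)K_2^\top\}.
$$

In both cases, $T\leq3P$ and $\kappa=J_\phi^*$. If the formula has a solution, use the gain in (G1), with $K_1=0$ in the second case. Together with (\ref{equ:mu}), this gives a polynomial $P_1(N)\geq1$ with
\begin{equation}\label{equ:yes}
\kappa=J_\phi^*\leq P_1L^2.
\end{equation}

Conversely, suppose that a policy satisfies
\begin{equation}\label{equ:target}
J_\phi(G)\leq L^2\Delta_L/(2P).
\end{equation}
Then $\|\Sigma_K\|\leq L^2\Delta_L$. We also have $\bar\lambda r(K)\leq2J_\phi(G)$. This is immediate in the first case, and in the second it follows from (\ref{equ:mu}), since
$$
\bar\lambda r(K)\leq2\|K_1\|_F^2+2\bar\lambda\Tr\{K_2\phi(\Sigma_K)K_2^\top\}.
$$
Hence $r(K)\leq r_L\Delta_L/P$, and (G2) produces a solution.

Now assume that an algorithm achieves (\ref{equ:ratio}), and that the formula has a solution. The functions $\Delta(s)$, $h(s)$ and $s/h(s)$ are nondecreasing on $[1,\infty)$. By (\ref{equ:yes}), the output satisfies
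$$
J_\phi(G)\leq(3P)^CP_1^{b+1}L^2\Delta_L/h(L^2).
$$
This implies (\ref{equ:target}) once $h(L^2)\geq P_2$, where $P_2$ is an integer polynomial with $P_2\geq2P(3P)^CP_1^{b+1}$. Let $k=\lceil1/\epsilon\rceil$. In setting (a), take $L=2^{P_2^k}$, which has polynomially many bits. In setting (b), take $L=P_2^k$, so that $\kappa$ and the norms of the data are polynomial in $N$.

To decide the formula, we need not evaluate $\phi$. We try every power of two in $[1,2L^2]$ as $\bar\lambda$, and stop each run at the polynomial time bound that holds under (\ref{equ:yes}). We apply the procedure of (G2) to each output and check the result. A solution is found exactly when one exists, so $\mathrm{P}=\mathrm{NP}$.
\end{proof}

For the weighting $\Sigma^p$, Theorems \ref{thm:upper} and \ref{thm:lower} identify the exponent $|2p-1|$ exactly. In particular, penalizing $G$ and penalizing $G\Sigma_G$ are equally hard, with ratio $\kappa$. Part (b) covers gradient methods whose running time is polynomial in the input length, the optimal cost and the data norms. No choice of stepsizes, initialization or parameterization within that time improves the exponent, unless $\mathrm{P}=\mathrm{NP}$.

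\section{Consequences for existing formulations}\label{sec:cons}

We finally apply the constructions to the two programs of \cite{dorfler2023} and to minimum-norm stabilization.

\subsection{Unweighted norms}

After eliminating the covariance variable, \cite[(15)]{dorfler2023} reads
\begin{equation}\label{prob:orig}
\min_{G\in\mathcal{S}_G}~J(G)+\lambda\|\Pi_{D_-}G\|.
\end{equation}
For sufficiently large $\lambda$, it coincides with the certainty-equivalence design \cite[Theorem 3.3]{dorfler2023}. The following result concerns general $\lambda$.

\begin{corollary}
Consider (\ref{prob:orig}) with the $2$-norm or the Frobenius norm, and define $\kappa$ from its optimal value. Minimizing with $G\Sigma_G^{1/2}$ in place of $G$ in the penalty gives ratio at most $\sqrt\kappa$. Theorem \ref{thm:lower} holds for (\ref{prob:orig}) with $\sqrt\kappa$ in place of $\Delta(\kappa)$, already for $m=1$.
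\end{corollary}
\begin{proof}
The weighted penalty dominates the original one, and exceeds it by a factor of at most $\sqrt\kappa$ at a minimizer of (\ref{prob:orig}). This gives the upper bound.

For the lower bound, use the noisy data in the proof of Theorem \ref{thm:lower} with $\phi=1$, $b=1$ and $\lambda=\nu L^2$. For either norm, the cost is $\Tr\{(I+K_1^\top K_1)\Sigma_K\}+L^2\|K_2\|$, so (\ref{equ:yes}) still holds. A cost of at most $L^3/(2P)$ gives $\|K\|\leq L^{-5/2}+L/(2P)\leq\eta L$, and Lemma \ref{lem:light} yields a solution. The rest of the proof applies with $\Delta_L$ replaced by $L$.
\end{proof}

Lemma \ref{lem:light} also applies to the minimum-norm stabilizing state feedback problem discussed in \cite{gillis2022}. It separates $\|K\|\leq\sqrt N$ from $\|K\|>\eta L$, and $n$ does not depend on $L$. Thus, for discrete-time single-input plants and any fixed $C$, approximating the minimum norm within a factor $2^{n^C}$ is NP-hard.

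\subsection{The convex lifting}

For $\phi(s)=s^2$, the substitution $Y=G\Sigma$ suggests the convex program
\begin{equation}\label{prob:lift}
\begin{aligned}
\min_{Y,\,\Sigma\succ0}~&\Tr\{Q\Sigma\}+\Tr\{RU_-Y\Sigma^{-1}Y^\top U_-^\top\}\\
&+\lambda\|\Pi_{D_-}Y\|_F^2\\
\text{s.t.}~~&X_-Y=\Sigma,~~\Sigma\succeq I+X_+Y\Sigma^{-1}Y^\top X_+^\top.
\end{aligned}
\end{equation}
This is the program of \cite[Section III-C]{dorfler2023} with a squared penalty. Its tractability is consistent with Theorem \ref{thm:lower}, because slack in the inequality can hide correlations that the closed loop actually has.

\begin{corollary}
Let $\phi(s)=s^2$ and $\Pi=\Pi_{D_-}$. There are instances of fixed dimensions on which the ratio of $J_\phi^*$ to the value of (\ref{prob:lift}) is arbitrarily large.
\end{corollary}
\begin{proof}
Fix a formula without a solution, and use the noisy data in the proof of Theorem \ref{thm:lower}. No policy satisfies (\ref{equ:target}), so $J_\phi^*>L^4/(2P)$.

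Take $K_1=0$, and let $K_2$ set $v_0=\zeta$ and all other inputs of (\ref{equ:plant}) to zero. In the coordinates $(z,\xi,\zeta,\chi)$, the closed-loop matrix $\bar A$ is strictly triangular and independent of $L$. A diagonal similarity makes it a strict contraction, so some diagonal $\bar\Sigma\succ0$ satisfies $\bar\Sigma\succeq I+\bar A\bar\Sigma\bar A^\top$. Multiply the $\xi$-block of $\bar\Sigma$ by $L^2$ to obtain $\Sigma$. Then $(G\Sigma,\Sigma)$ is feasible for (\ref{prob:lift}), and $K_2\Sigma$ is independent of $L$. Its cost is at most a constant times $L^2$. Letting $L\to\infty$ proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the square-root weighting of DeePO approximates the problem with any admissible weight within the distortion $\Delta(\kappa)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves this worst-case ratio by a power of $\log\kappa$.

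Several questions remain. The lower bound gives no information for weights with bounded distortion, and a sharp constant there would need a different reduction. Our plants for heavy weights have many inputs, so the single-input case is open. It would also be useful to find conditions on the plant and the data under which the worst case cannot occur.

\section*{Appendix: Proof of Lemma \ref{lem:bank}}

\textit{Construction.} We list $q=\cO(1)$ monic cubics whose coefficients are affine in $\theta\in\mathbb{R}^N$. Each variable $i$ contributes
\begin{equation}\label{equ:var}
s^3+(3+6\ii\theta_i)s^2+(-8+12\ii\theta_i)s-10,
\end{equation}
and each clause $\{i,j,k\}$ contributes the two cubics
\begin{equation}\label{equ:clause}
s^3+2s^2+\big(5\pm4(\theta_i+\theta_j+\theta_k)\big)s+1.
\end{equation}
Write the $j$th cubic as $s^3+c_{j1}(\theta)s^2+c_{j2}(\theta)s+c_{j3}(\theta)$.

For $0<|j|\leq q$, let $\omega_j=(j+\ii)/(j-\ii)$. These points lie on the unit circle, satisfy $\omega_{-j}=\bar\omega_j$, and are at least $q^{-2}$ apart. Let $\varepsilon=\varepsilon_1/q^3$, where $\varepsilon_1>0$ is a sufficiently small absolute rational constant. Let $(A_0,B_0)$ be the real form of the system
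$$
\xi_j^+=\omega_j\big((I+\varepsilon S)\xi_j+\varepsilon e_1u\big),\quad\xi_j\in\mathbb{C}^3,~1\leq j\leq q,
$$
with a real input $u$. It is controllable, because each block is controllable and the $2q$ points $\omega_j$ are distinct.

Real gains $F$ correspond bijectively to arrays $c\in\mathbb{C}^{3q}$ through $u=-2\re\sum_{j,l}c_{jl}\xi_{jl}$, and $\|F\|=2\|c\|$. Define $F_0+\theta^\top V$ as the gain of $c(\theta)$. By (\ref{equ:var}), $\|\theta^\top V\|\geq\|\theta\|$, so $VV^\top\succeq I_N$.

Put $s_j=(z/\omega_j-1)/\varepsilon$ and $c_{-j,l}=\bar c_{jl}$. The transfer function from $u$ to $\xi_{jl}$ is $s_j^{-l}$. Hence
\begin{equation}\label{equ:char}
\det(zI-A_0-B_0F)=f(z)\prod_{0<|j|\leq q}(z-\omega_j)^3,
\end{equation}
where
$$
f(z)=1-F(zI-A_0)^{-1}B_0=1+\sum_{0<|j|\leq q}\sum_{l=1}^3c_{jl}s_j^{-l}.
$$

\textit{Proof of (i).} At a solution, each cubic and its conjugate is one of the four Hurwitz polynomials
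$$
\prod_{k=1}^3(s+1\pm k\ii),\quad s^3+2s^2+s+1,\quad s^3+2s^2+9s+1.
$$
Their roots lie in a half-plane $\re s<-a_1$ with $a_1>0$. As $\varepsilon\downarrow0$, the discs $|1+\varepsilon s|<1-a_1\varepsilon$ increase and exhaust this half-plane, so one of them contains all the roots. Thus there is an absolute $a>0$ such that, for all small $\varepsilon$, each of the four cubics has modulus at least $a(1+|s|)^3$ whenever $|1+\varepsilon s|\geq1-a\varepsilon$.

Let $|z|\geq1-a\varepsilon$, and let $\omega_j$ be nearest to $z$. If $z=\omega_j$, then (\ref{equ:char}) is nonzero because $c_{j3}\neq0$. Otherwise, $|1+\sum_lc_{jl}s_j^{-l}|\geq a$. For $k\neq j$ we have $|s_k|\geq1/(2q^2\varepsilon)$, so the other terms of $f$ sum to at most $a/2$ in modulus when $\varepsilon_1$ is small. Therefore $|f(z)|\geq a/2$, and $\rho(A_0+B_0F)<1-a\varepsilon$.

On the circle $|z|=1-a\varepsilon$, the resolvent $Z=(zI-A_0)^{-1}$ has norm $\cO(1)$. So does the closed-loop resolvent $Z+ZB_0FZ/f(z)$. Cauchy's formula gives $\|(A_0+B_0F)^t\|=\cO((1-a\varepsilon)^t)$, which proves (i).

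\textit{Proof of (ii).} Let $c$ be the array of the given stabilizing gain, so that $|c_{jl}-c_{jl}(\theta)|\leq\eta$. Fix $j$, substitute $z=\omega_j(1+\varepsilon s)$ in (\ref{equ:char}), and divide by the value at $s=0$. The left-hand side becomes
$$
\textstyle\prod_k(1+t_ks)=1+E_1s+E_2s^2+\cdots,
$$
where $t_k=\varepsilon/(1-z_k/\omega_j)$ and $z_k$ are the closed-loop poles. Stability gives $\re t_k>0$. Hence $\re E_1>0$, and
\begin{equation}\label{equ:necessary}
\begin{aligned}
&2\re E_2+(\im E_1)^2\\
&\quad=\textstyle\sum_{k\neq l}\re t_k\re t_l+\sum_k(\im t_k)^2\geq0.
\end{aligned}
\end{equation}

On the right-hand side, $s^3f$ agrees with $c_{j3}+c_{j2}s+c_{j1}s^2$ up to order two, whatever the other coefficients are. The normalized product $\prod_{k\neq j}(z-\omega_k)^3$ is $1+\beta_1s+\beta_2s^2+\cdots$, with $|\beta_1|\leq6\varepsilon_1$ and $|\beta_2|\leq(6\varepsilon_1)^2$. We take $6\varepsilon_1\leq\eta$. Comparing coefficients gives
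$$
E_1=\frac{c_{j2}}{c_{j3}}+\beta_1,\quad E_2=\frac{c_{j1}+\beta_1c_{j2}}{c_{j3}}+\beta_2.
$$

Suppose that $|\theta_i|\leq1/2$, and let $j$ index the cubic (\ref{equ:var}). Without the perturbations $c-c(\theta)$, $\beta_1$ and $\beta_2$, the left-hand side of (\ref{equ:necessary}) equals
$$
-0.6+1.44\,\theta_i^2\leq-0.24.
$$
By uniform continuity, it stays negative when $\eta$ is a small absolute constant. This contradicts (\ref{equ:necessary}), so $|\theta_i|>1/2$ for every $i$.

Finally, suppose that the three entries of $\theta$ in some clause have the same sign. Then one of its cubics (\ref{equ:clause}) has $c_{j2}(\theta)=-t$ with $t>1$. For this cubic, $|E_1/t+1|\leq2\eta/(1-\eta)+\eta<1$ when $\eta\leq1/4$. This contradicts $\re E_1>0$. Hence $\operatorname{sign}(\theta)$ is a solution. \hfill$\blacksquare$

\end{document}
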